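# Periodic Fairness Shields: Near-Optimal Synthesis for Two Groups with Independent Inputs, and Uncomputability for Seven Groups with Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A periodic fairness shield overrides decisions of a deployed classifier so that the accumulated bias is at most $\kappa$ at every audit, on every run. Cano et al. (2025) defined the *optimal* periodic shield, which minimizes the worst expected intervention cost per period, and left its existence and computation open.

We first consider their model: two groups and independent inputs from a known distribution. We allow the bias to be any fixed, efficiently computable Lipschitz function of two group rates, which covers demographic parity and equal opportunity. An optimal shield exists whenever a fair one does. In time polynomial in the period length and $1/\varepsilon$, we compute a shield that is $\kappa$-fair on all runs and costs no more than the best $(\kappa-\varepsilon)$-fair shield, if one exists. For all but finitely many $\kappa$, this yields an exactly optimal shield.

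We then show that no such approximation is possible for demographic parity with seven groups and finite-state feedback. There is even a fixed environment in which bias $0.4$ can be enforced at zero cost, while no computable shield enforces bias $0.45$ at zero cost.

## 1 Introduction

Automated decision-makers are often audited at regular intervals, and an audit examines the decisions that were actually made. Fairness in expectation does not guarantee that these audits are passed. Cano et al. (2025) therefore introduced *fairness shields*, which watch a classifier at runtime and overrule it at a cost. For a single audit, they compute an optimal shield by dynamic programming.

Repeated audits are harder, because two fair periods can add up to an unfair history. Cano et al. give three periodic constructions, called Static-Fair, Static-BW, and Dynamic. Each is guaranteed to be fair only on runs in which the groups appear in suitable numbers, and none has a cost guarantee relative to the periodic optimum. Computing that optimum is also left open by Cano (2025, Sec. 6.4). The later energy shields give guarantees that hold with high probability after a burn-in (Cano, Henzinger, and Kueffner 2026).

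We solve the periodic problem in the original model, up to an arbitrarily small margin in the threshold and with no assumption on the runs. We also show that a natural extension of the model admits no solution of this kind.

**Example 1 (Running example: audited lender).** A lender serves groups $a$ and $b$. After every $100$ applications, a regulator checks that the approval rates of the groups, counted since deployment, differ by at most $0.1$. The lender wants to pass every audit, whoever applies. It also wants the smallest budget that covers the expected cost of overrides in each period, whatever happened before.

**Synthesis for independent inputs.** Let $\mathrm{OPT}(\kappa)$ be this smallest budget. For two groups and independent, identically distributed inputs, we compute in polynomial time a $\kappa$-fair shield whose budget is at most $\mathrm{OPT}(\kappa-\varepsilon)$ (Thm. 2).

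Two quantities are unbounded in this problem: the length of the history and the ratio of the group sizes. We remove the first by processing periods in batches. We remove the second by letting the shield work with a wrong value of the ratio, which it corrects gradually before the value matters.

**Limits under feedback.** Cano et al. suggest studying input distributions that depend on earlier decisions, and note that their bounded-horizon algorithm can be adapted to them. For periodic shields, we prove that demographic parity with seven groups and finite-state feedback is undecidable, even with constant gaps in both threshold and cost (Thm. 8). The proof encodes counters in the iterated logarithms of group sizes, where errors by constant factors do not accumulate.

| Inputs | Groups | Result |
|---|---|---|
| independent | 2 | polynomial time with margin $\varepsilon$ (Thm. 2); exact for all but finitely many $\kappa$ (Cor. 3) |
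| feedback | 7 | undecidable even with margin $0.05$; all near-optimal shields may be uncomputable (Thm. 8) |
| feedback | 2 | undecidable without a margin (Prop. 10) |

*Table 1: Results on optimal periodic shields.*

## 2 Shielding Periodic Fairness

We follow the model of Cano et al. (2025).

**Inputs and shields.** An input $x=(g,r,c)$ consists of a group $g\in\{a,b\}$, a recommendation $r\in\{0,1\}$, and a cost $c$ from a finite set of nonnegative rationals. The shield picks a decision $y\in\{0,1\}$ and pays $c$ if $y\ne r$. A label $z$ from a finite set is then revealed. The pairs $(x,z)$ are drawn independently from a known rational distribution $\theta$.

A *trace* is a finite sequence of triples $(x,y,z)$, and a *shield* maps a trace and the next input to a decision. A trace is *feasible* for a shield if it has positive probability under that shield.

**Fairness.** Each step $(x,y,z)$ contributes integers $0\le \mathtt{num}^g(x,y,z)\le \mathtt{den}^g(x,y,z)\le W$ to each group $g$. Let $(S_g,N_g)$ be their sums over a trace. A *rate property* is a bias of the form
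$$\varphi=\Phi(S_a/N_a,\;S_b/N_b),$$
with $\varphi=0$ if a denominator vanishes. The function $\Phi\colon[0,1]^2\to\mathbb R_{\ge0}$ is fixed, is $1$-Lipschitz in each argument, and maps rationals to rationals in polynomial time. Other Lipschitz constants are handled by rescaling.

The choice $\Phi(\rho_a,\rho_b)=|\rho_a-\rho_b|$ gives demographic parity (DP) and equal opportunity (EqOpp), both with $W=1$. The four-fifths rule for disparate impact is the condition $\Phi\le1$ for $\Phi=1+\max(0.8\rho_a-\rho_b,\;0.8\rho_b-\rho_a)$.

**Definition 1 (Optimal periodic shields; Cano et al. 2025).** Fix a period $T$. A shield is *$\kappa$-fair* if $\varphi(\tau)\le\kappa$ for every feasible trace $\tau$ whose length is a multiple of $T$. Its *price* is the supremum, over these traces, of the expected cost of the next $T$ steps given $\tau$. We write $\mathrm{OPT}(\kappa)$ for the infimum price of a $\kappa$-fair shield, with $\inf\emptyset=\infty$.

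For DP and EqOpp this value is finite, since accepting everyone has bias $0$.

**Periods as moves.** Let $R=TW$. The *outcome* of a period is the vector $v=(v_a,v_b)$ that it adds to the counters. Outcomes lie in
$$V=\{(s,n)\in\mathbb N^2: s\le n\le R\}^2 .$$
The *support* of $v$ is the set of groups $g$ with $v_g\neq(0,0)$.

For $A\subseteq V$, let $\mathit{cost}(A)$ be the least expected cost of a $T$-step shield whose outcome always lies in $A$, or $\infty$ if there is none. The bounded-horizon recursion of Cano et al. computes this value and such a shield in polynomial time (App. A.1).

Given a finite budget $B\ge0$, call $A$ *affordable* if $\mathit{cost}(A)\le B$. Supersets of affordable sets are affordable. A *strategy* assigns an affordable set $A(w)$ to each word $w\in V^*$. Its *plays* are the words $v_1\cdots v_k$ with $v_i\in A(v_1\cdots v_{i-1})$ for all $i$. We write $\varphi(w)$ for the bias of the sum of the letters of $w$.

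**Lemma 1.** *A $\kappa$-fair shield of price at most $B$ exists if and only if some strategy has $\varphi(w)\le\kappa$ on all its plays. If $\mathrm{OPT}(\kappa)$ is finite, it is attained and equals $\mathit{cost}(A)$ for some $A\subseteq V$.*

Existence is thus a matter of finiteness. The difficulty lies in deciding which budgets suffice forever.

**Example 2 (Continuation of Ex. 1).** Suppose the approval rates so far are $0.5$ and $0.4$. In each of the next $100$ periods, $50$ members of each group apply and are approved at rates $0.2$ and $0.1$. If both groups previously had $10^3$ applicants, the bias stays at $0.1$. If they had $10^6$ and $10^3$, it grows to about $0.35$. The safe moves therefore depend on the ratio of the group sizes, which is unbounded over feasible runs.

## 3 Algorithm for Periodic Shield Synthesis

This section describes the algorithm and the ideas behind it. All proofs are in App. A.

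**Theorem 2 (Near-optimal periodic shields).** *Consider two groups, independent inputs, and a rate property. Given rationals $\kappa$ and $0<\varepsilon\le\min(1,\kappa)$, one can compute a value $B$ with*
$$\mathrm{OPT}(\kappa)\le B\le \mathrm{OPT}(\kappa-\varepsilon)$$
*and, if $B<\infty$, a $\kappa$-fair shield of price at most $B$. The running time is polynomial in $T$, $W$, $1/\varepsilon$, and the bit length of the input. The shield makes its $t$-th decision in time and space polynomial in these parameters and $\log t$.*

By Lem. 1, $\mathrm{OPT}$ is a nonincreasing function with finitely many values. Let $\Gamma$ be the finite set consisting of $0$ and its jump points.

**Corollary 3 (Exact synthesis).** *In the same setting, suppose $\kappa$ is at distance $\delta>0$ from $\Gamma$. Then $\mathrm{OPT}(\kappa)$, and an optimal shield if it is finite, can be computed in time polynomial in $T$, $W$, $1/\delta$, and the input length. The algorithm need not know $\delta$.*

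### 3.1 A Floating-Point Sketch of the History

Set
$$J=\lceil 512\,|V|R/\varepsilon\rceil,\qquad K=J^3,\qquad D=\lceil\log_2(2KR)\rceil .$$
Let $\lambda(e)=2^{\lfloor e\rfloor}(1+e-\lfloor e\rfloor)$. This increasing function interpolates the powers of two and satisfies $\lambda(e+1)=2\lambda(e)$.

**Definition 2 (Sketch).** The sketch stores the following values, all initially zero:

- for each group $g$, an integer *mantissa* $m_g=(s_g,n_g)$ with $0\le s_g\le n_g<2K$;
- for each group $g$, an *exponent* $e_g\in\frac1J\mathbb N$;
- for each outcome $v$, a *buffer* $\beta_v\ge0$.

The *scale* of $g$ is $\lambda_g=\lambda(e_g)$, and the *gap* is $\Delta=e_a-e_b$. Put $\mu_g=\lambda_g\max(1,\lfloor n_g/J\rfloor)$. The *batch size* $M_v$ is the minimum of $\mu_g$ over the support of $v$, with $M_0=1$. The sketch reads an outcome $v$ as follows, where floors act coordinatewise.

1. Add $1$ to $\beta_v$. If $\beta_v<M_v$, stop.
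2. *Flush:* subtract $M_v$ from $\beta_v$, and add $\lfloor M_vv_g/\lambda_g\rfloor$ to $m_g$ for both groups simultaneously.
3. *Halve:* for each $g$ with $n_g\ge2K$, replace $m_g$ by $\lfloor m_g/2\rfloor$ and add $1$ to $e_g$.
4. *Nudge (optional):* if $|\Delta|>D$ held before the flush, the exponent of one halved group may be changed by $\pm1/J$.

A flush adds at most $2KR/J\le K$ to $n_g$. Hence $n_g<3K$ before a halving, and $K\le n_g<2K$ after it.

The vector $\lambda_gm_g$ approximates $(S_g,N_g)$. We write $\varphi(m)$ for the bias computed from $m=(m_a,m_b)$.

**Lemma 4 (Accuracy).** *After reading any word $w$, with any permitted nudges, $|\varphi(m)-\varphi(w)|\le\varepsilon/2$. Moreover, $\beta_0=0$, and $\beta_v\le2\lambda_gn_g/J$ for each $g$ in the support of $v$.*

Say that $\Delta$ *matches* an integer $L$ if $\Delta=L$, or both exceed $D$, or both are below $-D$.

**Lemma 5 (Locality).** *There is a map $\mathrm{step}(m,L,v)=(m',L')$, with $|L'-L|\le1$, that has the following property. Whenever a sketch with mantissas $m$ and a gap matching $L$ flushes $v$, steps 2 and 3 produce the mantissas $m'$ and change the gap by $L'-L$.*

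### 3.2 A Finite Game

Let $Q\le16K^4$ be the number of possible pairs $m$, and set
$$C=D+(J+1)(Q+1),\qquad \Lambda=C+Q+1 .$$
A *position* is a pair $(m,L)$ with $L$ an integer and $|L|\le\Lambda$. The game on positions has no buffers, and it counts leaving the range $|L|\le\Lambda$ as a win.

**Definition 3 (Invariant).** A set $I$ of positions is an *invariant* for budget $B$ if it contains the all-zero position and every $(m,L)\in I$ satisfies:

1. $\varphi(m)\le\kappa-\varepsilon/2$;
2. the set $A_I(m,L)=\{v:\mathrm{step}(m,L,v)\text{ is in }I\text{ or is not a position}\}$ is affordable.

**Lemma 6 (Completeness).** *If $\mathrm{OPT}(\kappa-\varepsilon)\le B$, then an invariant for $B$ exists.*

The idea is to take a fair strategy and, among its plays that reach given mantissas and exponents, choose one with the fullest buffers. Every outcome that the strategy allows next must then cause a flush. A move that is safe for one period is therefore also safe for a whole batch.

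### 3.3 From the Finite Game to a Shield

An invariant says nothing about gaps beyond $\Lambda$, although feasible runs reach them. It nevertheless determines a shield for all runs.

**Lemma 7 (Soundness).** *Every invariant for $B$ yields a $\kappa$-fair shield of price at most $B$.*

The shield keeps the sketch together with a substitute gap $L$. By the pigeonhole principle, there is a window around $C$ such that widening it by one admits no new mantissas of $I$. While the true gap is large, the shield moves $L$ back into this window whenever it leaves. This is harmless, since all large gaps of the same sign give the same dynamics.

When the true gap comes back down, it differs from $L$ by at most $Q+1$. At least $J(Q+1)$ halvings remain before its exact value matters, and the nudges use them to remove the difference.

**Synthesis.** For a given budget, we delete positions that violate Def. 3 until none does. A binary search finds the least budget for which the all-zero position survives. Lems. 6 and 7 then give Thm. 2.

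## 4 Periodic Shielding under Feedback

An *environment* is a deterministic finite automaton that reads the trace. Each of its states specifies a rational distribution for the next input. The shield knows the automaton, and hence its current state. We allow several groups, and the DP bias is the largest difference between the acceptance rates of two groups that have appeared. Def. 1 is otherwise unchanged.

**Theorem 8 (No approximation under feedback).** *Consider DP with seven groups, period $T=4$, and costs in $\{0,1\}$.*

1. *No algorithm distinguishes the environments with $\mathrm{OPT}(0.4)=0$ from those with $\mathrm{OPT}(0.45)\ge1/2$.*
2. *There is a fixed environment that has a $0.4$-fair shield of price $0$, while every computable $0.45$-fair shield has price at least $1/2$.*

*For every integer $q\ge1$, the same holds with $T=4q$ and thresholds $0.4/q$ and $0.45/q$.*

We reduce from nondeterministic two-counter machines. Such a machine starts with both counters at zero. Its instructions are increments, zero tests that decrement in the nonzero case, binary nondeterministic jumps, and halt.

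**Lemma 9 (Simulation).** *From a machine $\mathcal M$ one can compute an environment with seven groups, $T=4$, and costs in $\{0,1\}$, such that:*

1. *if $\mathcal M$ has an infinite run, there is a $0.4$-fair shield of price $0$;*
2. *from any $0.45$-fair shield of price below $1/2$, used as an oracle, one can compute an infinite run of $\mathcal M$.*

The gap between the thresholds means that group sizes can be controlled only up to constant factors. Forcing the rate of a group of size $n$ from low to high takes $\Theta(n)$ periods, and multiplies $n$ by a factor between two constants greater than one. Nesting two such sweeps produces a group of size $2^{\Theta(n)}$.

After repeating this operation, we know very little about the sizes. We do know the number of exponentiations exactly, because different numbers lead to disjoint ranges of sizes. The counters are stored as differences between these numbers.

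Without a gap in the threshold, two groups already suffice.

**Proposition 10.** *For DP with two groups, $T=4$, and costs in $\{0,1\}$, it is undecidable whether an environment has $\mathrm{OPT}(1/2)=0$.*

## 5 Related Work

Periodic fairness was proposed by Alamdari et al. (2024). Our model, the optimality criterion, and the recursion for $\mathit{cost}(A)$ are due to Cano et al. (2025). Their Dynamic shields aim at the next audit, whereas ours aim at states from which all later audits can be passed within budget. Cano, Henzinger, and Kueffner (2025) survey runtime enforcement, including cost-optimal enforcement over finite windows. Their energy shields (2026) combine high-probability safety with convergence in the limit. Neither work computes the optimum of Def. 1.

Keeping averages in a set is the subject of approachability (Blackwell 1956). Fournier et al. (2017) add constraints that must hold at all times, and characterize the case of convex constraints. There, all coordinates are divided by the elapsed time. Our rates have two denominators with an unbounded ratio, and the set of fair counter vectors is not convex.

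Floating-point counters (Morris 1978) and rounding in dynamic programs (Ibarra and Kim 1975) are classical ideas. Without nudges, our sketch leads to a one-counter game, and such games are PSPACE-complete in general (Serre 2006; Jančar and Sawa 2007). The windows and nudges are what give polynomial time.

Boker et al. (2014) prove undecidability for temporal logics with accumulated sums and averages, and Velner (2015) does so for Boolean combinations of mean-payoff objectives. We borrow the familiar device of letting an opponent challenge a simulation, which Velner also combines with forced oscillations of averages. The margin in his reduction shrinks with the running time of the machine, while ours is constant. Undecidability of approximation is known for planning under partial observation (Madani, Hanks, and Condon 2003). Our environments are fully observed.

## 6 Discussion and Future Work

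**On the margin.** The guarantee of Thm. 2 is not a multiplicative approximation of $\mathrm{OPT}(\kappa)$, because $\mathrm{OPT}$ can jump. We do not know whether the optimum is computable exactly at the jump points. The returned shield is $\kappa$-fair there too.

**On efficiency.** The finite game has $O(J^{25})$ positions. Thm. 2 is thus a complexity result, and we report no experiments. A practical implementation will need a much coarser abstraction.

**Other future directions.** Thms. 2 and 8 differ in both the number of groups and the input model. Approximation remains open for two groups with feedback, and for many groups with independent inputs. Thm. 8 also uses the fact that Def. 1 ranges over all feasible histories, however unlikely. It makes no claim about costs averaged over histories.

## References

- Alamdari, P. A.; Klassen, T. Q.; Creager, E.; and McIlraith, S. A. 2024. Remembering to Be Fair: Non-Markovian Fairness in Sequential Decision Making. *ICML*.
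- Blackwell, D. 1956. An Analog of the Minimax Theorem for Vector Payoffs. *Pacific J. Math.* 6.
- Boker, U.; Chatterjee, K.; Henzinger, T. A.; and Kupferman, O. 2014. Temporal Specifications with Accumulative Values. *ACM Trans. Comput. Log.* 15(4).
- Cano, F. 2025. Towards Responsible AI: Advances in Safety, Fairness, and Accountability of Autonomous Systems. arXiv:2506.10192.
- Cano, F.; Henzinger, T. A.; Könighofer, B.; Kueffner, K.; and Mallik, K. 2025. Fairness Shields: Safeguarding against Biased Decision Makers. *AAAI*. arXiv:2412.11994.
- Cano, F.; Henzinger, T. A.; and Kueffner, K. 2025. Algorithmic Fairness: A Runtime Perspective. arXiv:2507.20711.
- Cano, F.; Henzinger, T. A.; and Kueffner, K. 2026. Energy Shields for Fairness. *FAccT*. arXiv:2605.24926.
- Fournier, G.; Kuperwasser, E.; Munk, O.; Solan, E.; and Weinbaum, A. 2017. Approachability with Constraints. arXiv:1712.00781.
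- Ibarra, O. H.; and Kim, C. E. 1975. Fast Approximation Algorithms for the Knapsack and Sum of Subset Problems. *J. ACM* 22(4).
- Jančar, P.; and Sawa, Z. 2007. A Note on Emptiness for Alternating Finite Automata with a One-Letter Alphabet. *Inf. Process. Lett.* 104(5).
- Kleene, S. C. 1952. Recursive Functions and Intuitionistic Mathematics. *Proc. ICM 1950*, vol. 1.
- Madani, O.; Hanks, S.; and Condon, A. 2003. On the Undecidability of Probabilistic Planning and Related Stochastic Optimization Problems. *Artif. Intell.* 147.
- Minsky, M. 1967. *Computation: Finite and Infinite Machines*. Prentice-Hall.
- Morris, R. 1978. Counting Large Numbers of Events in Small Registers. *Commun. ACM* 21(10).
- Serre, O. 2006. Parity Games Played on Transition Graphs of One-Counter Processes. *FoSSaCS*.
- Velner, Y. 2015. Robust Multidimensional Mean-Payoff Games Are Undecidable. *FoSSaCS*. arXiv:1410.5703.

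## A Detailed Proofs

### A.1 Periods as Moves

Let $\iota(x,y,z)$ be the counter increment of one step. Put $f_T(u)=0$ for $u\in A$ and $f_T(u)=\infty$ otherwise. For $t<T$ and each sum $u$ of $t$ increments, put
$$f_t(u)=\sum_{x=(g,r,c)}\theta(x)\min_{y}\Big(c\cdot\mathbf 1\{y\ne r\}+\sum_z\theta(z\mid x)\,f_{t+1}\big(u+\iota(x,y,z)\big)\Big),$$
omitting terms of probability zero. Backward induction gives $\mathit{cost}(A)=f_0(0)$, and the minimizers form an optimal $T$-step shield. The table has at most $(T+1)|V|$ entries, each of polynomial bit length.

**Proof of Lemma 1.** Given a strategy, run an optimal $T$-step shield for $A(w)$ whenever the past outcomes are $w$. By independence, the conditional expected cost of the period is at most $B$. The outcomes of every feasible trace form a play, so the shield is fair if the plays are.

Conversely, take a $\kappa$-fair shield of price at most $B$. We inductively attach to each play $w$ a feasible trace $\tau(w)$ with outcomes $w$, starting from the empty trace. Let $A(w)$ be the set of outcomes of the feasible one-period continuations of $\tau(w)$. The shield's behavior after $\tau(w)$ shows that $\mathit{cost}(A(w))\le B$. For $v\in A(w)$, let $\tau(wv)$ extend $\tau(w)$ by one such continuation with outcome $v$. On words that are not plays, set $A(w)=V$. All plays have bias at most $\kappa$.

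Finally, lowering $B$ to the largest value $\mathit{cost}(A)\le B$ does not change the affordable sets. Such a value exists because $\mathit{cost}(V)=0$. The infimum is therefore a minimum over finitely many values. ∎

### A.2 The Sketch

**Proof of Lemma 4.** Fix a group $g$, let $h$ be the other group, and write $X_g=\lambda_gn_g$. An *epoch* of $g$ is a maximal stretch of time with constant $\lambda_g$.

When an epoch ends, its scale $\lambda$ is replaced by a scale $\lambda'$ with
$$|\lambda'-2\lambda|\le2\lambda/J.\tag{1}$$
Indeed, for $e\in\frac1J\mathbb N$, the slope of $\lambda(\cdot)$ within distance $1/J$ of $e+1$ is at most $2^{\lfloor e\rfloor+1}\le 2\lambda(e)$. In particular, $\lambda'\ge3\lambda/2$. Between reads, the following facts therefore hold for each group.

- **(a)** The scales of the completed epochs sum to at most $2\lambda_g$. If some epoch is completed, then $X_g\ge K\lambda_g$.
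- **(b)** Every earlier value of $X_g$ between reads is at most $2X_g$. This is because $X_g$ does not decrease within an epoch, and was below $2K\lambda_g$ in earlier epochs.
- **(c)** The increases of $X_g$ in step 2 total at most $7X_g$. A completed epoch of scale $\lambda$ contributes less than $3K\lambda$, and the current epoch contributes at most $X_g$.

The difference $(S_g,N_g)-\lambda_gm_g$ is the sum of the buffered outcomes $\sum_v\beta_vv_g$, the rounding losses of step 2, and the errors of steps 3 and 4. We bound each part coordinatewise.

*Buffers.* Since $M_v\ge1$, a read increases $\beta_v$ only if there is no flush. In particular, $\beta_0=0$. If $g$ is in the support of $v$, then $1\le\beta_v<M_v\le\mu_g$ after such a read. Now $\mu_g>1$ implies $n_g\ge J$, and hence $\mu_g\le X_g/J$. By (b), $\beta_v\le2X_g/J$ at all times. The buffers contribute at most $2|V|RX_g/J$.

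*Rounding.* A flush can cause a loss for $g$ only if $g$ is in the support of $v$ and $M_v/\lambda_g$ is not an integer. In that case, $h$ is also in the support and $M_v=\mu_h<\mu_g$.

This cannot happen in the first epoch of $g$, where $\lambda_g=1$. Until the first nudge, all batch sizes are integers. After a nudge during that epoch, we have $e_h>D$, so $\mu_h>2K>\mu_g$. We may therefore assume that the first epoch is over, so that currently $\lambda_g\le X_g/K$.

Call a lossy flush *large* if $M_v\ge J\lambda$, where $\lambda$ is the scale of $g$ at that time, and *small* otherwise. A large flush loses less than $\lambda$ and increases $X_g$ by at least $J\lambda$. By (c), the large flushes lose at most $7X_g/J$ in total.

A small flush loses at most $RM_v$. It increases $X_h$ by at least $M_v$, since $M_v=\mu_h$ is an integer multiple of $\lambda_h$. Just before the last small flush, we have $X_h\le2J\mu_h<2J^2\lambda_g$. Applying (c) to $h$ at that moment, the batch sizes of all small flushes sum to at most $14J^2\lambda_g+J\lambda_g$. Their total loss is at most $15RJ^2\lambda_g\le15RX_g/J$.

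*Halving and nudging.* For a coordinate $u<3K$, Eq. (1) gives
$$\big|\lambda u-\lambda'\lfloor u/2\rfloor\big|\le\lambda+3K\lambda/J\le4K\lambda/J .$$
By (a), these errors total at most $8X_g/J$.

Altogether, each coordinate is wrong by at most
$$(2|V|R+15R+15)X_g/J\le32|V|RX_g/J\le\varepsilon X_g/16 .$$
Thus $N_g=0$ if and only if $n_g=0$. Otherwise $N_g\ge X_g/2$, and $\rho=s_g/n_g$ satisfies
$$|S_g-\rho N_g|\le|S_g-\lambda_gs_g|+\rho\,|X_g-N_g|\le\varepsilon X_g/8 .$$
Each rate is therefore accurate to within $\varepsilon/4$, and the Lipschitz condition finishes the proof. ∎

**Proof of Lemma 5.** Define $\mathrm{step}$ by running steps 2 and 3 with integer exponents whose difference is $L$. Each exponent grows by $0$ or $1$, so $|L'-L|\le1$.

The increments in step 2 depend only on $m$, $v$, and $\lambda_a/\lambda_b$. If $\Delta=L$, this ratio is $2^L$. If the support of $v$ has at most one group, the ratio is irrelevant.

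Suppose the support has both groups and $\Delta>D$. Then $\lambda_a>2KR\lambda_b>R\mu_b$, so $M_v=\mu_b$. The increment of $a$ is zero, and that of $b$ is $\max(1,\lfloor n_b/J\rfloor)v_b$. Neither depends on $\Delta$. The case $\Delta<-D$ is symmetric. ∎

### A.3 Periodic Shield Synthesis

**Proof of Lemma 6.** By Lem. 1, there is a strategy whose plays have bias at most $\kappa-\varepsilon$. Run the sketch on its plays without nudges, so that all exponents and buffers are integers. Let $P$ be the set of triples $(m,e_a,e_b)$ reached at the ends of plays, and put
$$I=\{(m,e_a-e_b):(m,e_a,e_b)\in P,\ |e_a-e_b|\le\Lambda\}.$$
The empty play gives the all-zero position, and Lem. 4 gives condition 1 of Def. 3.

Fix $(m,L)\in I$ and a corresponding triple in $P$. By Lem. 4, the integer $\sum_v\beta_v$ is bounded over all plays ending in this triple. Choose such a play $w$ that maximizes it.

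Let $v\in A(w)$, so that $wv$ is a play. If reading $v$ caused no flush, then $wv$ would end in the same triple with a larger sum. Hence it causes a flush. By Lem. 5, $\mathrm{step}(m,L,v)$ is then in $I$ or is not a position. Thus $A(w)\subseteq A_I(m,L)$, and the latter set is affordable. ∎

**Proof of Lemma 7.** For a sign $\sigma\in\{+1,-1\}$ and $0\le j\le Q+1$, let
$$U^\sigma_j=\{m:(m,L)\in I\text{ for some }L\text{ with }|L-\sigma C|\le j\}.$$
These sets grow with $j$ and have at most $Q$ elements. Hence $U^\sigma_{j_\sigma}=U^\sigma_{j_\sigma+1}$ for some $j_\sigma\le Q$. The *window* of sign $\sigma$ consists of the integers within distance $j_\sigma$ of $\sigma C$. The *core* consists of the integers strictly between the two windows.

*The strategy.* Maintain the sketch and an integer $L$, initially $0$. In each period, choose the set $A_I(m,L)$ and feed the outcome $v$ to the sketch. If there is no flush, keep $L$. Otherwise, let $(m',L')=\mathrm{step}(m,L,v)$ and proceed as follows.

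- Suppose $L$ is in the core. Set $L:=L'$. If a group was halved and the new gap differs from $L'$, nudge the gap by $1/J$ towards $L'$.
- Suppose $L$ is in the window of sign $\sigma$. Do not nudge. Set $L:=L'$ if $L'$ is in the window, or if $L'$ is in the core and the new gap satisfies $\sigma\Delta\le C$. In all other cases, *reset* $L$ to some $L''$ in the window with $(m',L'')\in I$.

*Correctness.* We claim that after every period, $(m,L)\in I$ and one of the following holds:

- **(i)** $L$ is in the core and $|\Delta-L|\le\min\{Q+1,\ \max(0,|L|-D)/J\}$;
- **(ii)** $L$ is in the window of sign $\sigma$ and $\sigma\Delta\ge\sigma L-(Q+1)$.

Initially, (i) holds. Assume the claim before a period. In case (i), either $\Delta=L$, or $|\Delta-L|<|L|-D$. In case (ii), both $\sigma L$ and $\sigma\Delta$ are at least $C-2Q-1>D$. In both cases, $\Delta$ matches $L$.

Without a flush, $m$, $L$, and $\Delta$ do not change. With a flush, Lem. 5 shows that the new mantissas are $m'$, and that $\Delta-L'$ after step 3 equals the old $\Delta-L$. Also, $|L'|\le C+Q+1=\Lambda$ and $v\in A_I(m,L)$, so $(m',L')\in I$.

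Suppose (i) held. If no group is halved, then $L$ and $\Delta$ are unchanged. If $\Delta=L$, they remain equal. In the remaining case, $|\Delta|>D$ held before the flush, so the nudge is permitted. The difference $\Delta-L$ is a nonzero multiple of $1/J$, and the nudge reduces its absolute value by $1/J$. The bound in (i) falls by at most $1/J$. In all three cases, we obtain (i) if $L'$ is in the core, and (ii) if $L'$ is in a window.

Suppose (ii) held. If $L'$ stays in the window, (ii) persists. Otherwise, $m'\in U^\sigma_{j_\sigma+1}=U^\sigma_{j_\sigma}$, so a reset value $L''$ exists. There are three cases.

1. If $L'$ leaves the window away from the core, then $\sigma L''<\sigma L'$, and (ii) persists.
2. If $L'$ is in the core and $\sigma\Delta>C$, then $\sigma L''\le C+Q$, and (ii) holds.
3. If $L'$ is in the core and $\sigma\Delta\le C$, then $\sigma L'\ge C-Q-1$. Together with the old (ii), this gives $|\Delta-L'|\le Q+1$. Since $|L'|-D\ge J(Q+1)$, (i) holds.

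This proves the claim. All chosen sets are thus affordable. By Lem. 4, every play $w$ has $\varphi(w)\le\varphi(m)+\varepsilon/2\le\kappa$. Lem. 1 turns the strategy into a shield. ∎

**Proof of Theorem 2.** We have $|V|\le(R+1)^4$, and there are $Q(2\Lambda+1)=O(J^{25})$ positions. For a fixed budget, start with all positions and repeatedly delete one that violates a numbered condition of Def. 3 for the current set. Since supersets of affordable sets are affordable, no member of any invariant is ever deleted. An invariant therefore exists exactly when the all-zero position survives. This takes polynomially many evaluations of $\mathit{cost}$ and $\mathrm{step}$, each in polynomial time.

Let $d$ be the least common denominator of the probabilities $\theta(x,z)$ and the costs. Every finite value $\mathit{cost}(A)$ is the expected cost of a deterministic $T$-step shield. It is therefore a multiple of $d^{-(T+1)}$, and at most $T$ times the largest cost. Binary search on this grid finds the least $B$ that has an invariant. If there is none, return $\infty$. Lem. 7 gives $\mathrm{OPT}(\kappa)\le B$, and Lems. 1 and 6 give $B\le\mathrm{OPT}(\kappa-\varepsilon)$.

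The shield stores one $T$-step table for each position of the invariant, along with the windows and reset values. At runtime it keeps the sketch, $L$, and the counters of the current period. After $t$ decisions, the buffers are at most $t$, and the scales are at most $\max(1,X_g)\le2Wt$. All of them are multiples of $1/J$, which gives the runtime bounds. ∎

**Proof of Corollary 3.** For $\varepsilon=2^{-i}\min(1,\kappa)$ and $i=0,1,\dots$, run Thm. 2 at the thresholds $\kappa$ and $\kappa+\varepsilon$. The respective results $B^+$ and $B^-$ satisfy
$$\mathrm{OPT}(\kappa+\varepsilon)\le B^-\le\mathrm{OPT}(\kappa)\le B^+\le\mathrm{OPT}(\kappa-\varepsilon).$$
Stop when $B^-=B^+$ and return the output for $\kappa$. This happens at the latest when $\varepsilon<\delta$. ∎

### A.4 Shielding under Feedback

We use a *reference group* $o$ and six *working groups* $P_i,H_i$ for $i\in\{0,1,2\}$. In this subsection, $n_g$ is the true number of individuals seen from $g$, and $\rho_g$ is their acceptance rate.

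**Commands.** We describe the environment as a finite program. Each command is one period of four individuals from a single group. Overrides cost $1$ unless stated otherwise.

- `up(g)` recommends four acceptances, `down(g)` four rejections, and `even(g)` two of each.
- `choice` presents members of $o$. The first has cost $0$. For the second, the recommendation is the opposite of the decision on the first. The last two recommendations are one acceptance and one rejection. The program branches on the first decision.
- `coin` is the same, except that the first individual has cost $1$ and a uniformly random recommendation. We call the branches heads and tails.

A shield is *obedient* if it never makes an override of cost $1$ on a feasible trace. Obedient shields have price $0$. Every other shield has price at least $1/2$, since each period involves at most one random bit. Under an obedient shield, `choice` and `coin` add two accepted and two rejected members to $o$.

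**Macros.** The construct `loop body` uses a `choice` before each iteration to let the shield continue or exit.

The assertion `high(g)` executes a `coin`, and on heads the program continues. On tails it starts a *challenge*: it runs `loop up(h)` for each working group $h\ne g$ in turn, and then `up(o)` forever. The assertion `low(g)` is the same with `down` in place of `up`. For distinct working groups $g,h$, and a body that presents no member of $g$ outside challenges, define:

```
Sweep(g; body) = loop down(g); low(g); loop {up(g); body}; high(g)
Exp(g,h)       = Sweep(g; Sweep(h; skip))
Less(g,h)      = Sweep(g; up(h))
Advance(i)     = Exp(P_i,H_i); Exp(H_i,P_i)
```

For $d_1,d_2\in\{-1,0,1\}$, the macro `Update(d1,d2)` runs `Advance(0)` twice, and `Advance(i)` exactly $2+d_i$ times for $i=1,2$.

**The program.** It begins with `even(o)`, then $2500$ copies of `even(g)` for each working group, and then `Exp(H_0,P_0)`. Afterwards it follows the instructions of $\mathcal M$.

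- An increment is the corresponding `Update`.
- A nondeterministic jump is a `choice`.
- A test of counter $i$ is a `choice` between two branches. The zero branch runs `Less(P_i,P_0)` and `Update(0,0)`. The nonzero branch runs `Less(P_0,P_i)` and the `Update` that decrements counter $i$.
- Halt runs `up(P_0)` forever.

The program has finitely many locations and no variables, so it defines an environment.

The *main run* of an obedient shield is the run in which all coins show heads. All its finite prefixes are feasible. A working group $g$ is *regular* on a part of this run if $\rho_g\in[0.05,0.95]$ at every audit, $\rho_g\ge0.55$ at each `high(g)`, and $\rho_g\le0.45$ at each `low(g)`.

**Lemma 11.** *Suppose $g$ is regular during a completed `Sweep(g; body)` that takes its size from $n$ to $n'$ and executes the body $p$ times. Then*
$$1.2\,n\le n'\le400\,n\qquad\text{and}\qquad n/20\le p\le100\,n .$$
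*If $g$ and $h$ are regular during a completed `Less(g,h)`, then $n_g\le95\,n_h$ at its start, and both sizes grow by a factor of at most $400$.*

*Proof.* Let $\tilde n\ge n$ be the size of $g$ after the first loop. The number of accepted members is constant in that loop, so $0.05\,\tilde n\le n$.

The number $F$ of rejected members is constant in the second loop. It satisfies $0.55\,\tilde n\le F\le\tilde n$ and $0.05\,n'\le F\le0.45\,n'$. Thus $1.2\,\tilde n\le n'\le20\,\tilde n$. The first claim follows from $n'=\tilde n+4p$.

In `Less(g,h)`, group $h$ gains $4p\ge n_g/5$ members and no rejections. Its final size is therefore at least $n_h+n_g/5$, and by regularity at most $20\,n_h$. ∎

**Levels.** Define
$$\alpha_0=\omega_0=10^4,\qquad \alpha_{j+1}=2^{\alpha_j/100},\qquad \omega_{j+1}=2^{10^6\omega_j}.$$
The intervals $[\alpha_j,\omega_j]$ are widely separated:
$$\alpha_{j+1}\ge10^9\,\omega_j .\tag{2}$$
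For $j=0$, this reads $2^{100}\ge10^{13}$. Inductively, $\alpha_{j+2}\ge2^{10^7\omega_j}=\omega_{j+1}^{10}\ge10^9\omega_{j+1}$.

**Lemma 12.** *Suppose $g$ and $h$ are regular during a completed `Exp(g,h)` that starts with $\alpha_j\le n_g\le400\,\omega_j$ and $1\le n_h\le\omega_j$. Then it ends with $\alpha_{j+1}\le n_h\le\omega_{j+1}$ and $n_g\le\omega_{j+1}$.*

*Proof.* By Lem. 11, group $h$ is swept between $\alpha_j/20$ and $40000\,\omega_j$ times. Its final size is at least $1.2^{\alpha_j/20}\ge\alpha_{j+1}$ and at most $\omega_j\cdot400^{40000\,\omega_j}\le\omega_{j+1}$. The final size of $g$ is at most $160000\,\omega_j\le\omega_{j+1}$. ∎

Say that pair $i$ has *level* $j$ if $\alpha_j\le n_{P_i}\le\omega_j$ and $1\le n_{H_i}\le\omega_j$. Applying Lem. 12 twice, `Advance(i)` raises the level by exactly two when the groups are regular. This remains true if $n_{P_i}$ was first multiplied by a factor between $1$ and $400$.

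Levels $\ell_0,\ell_1,\ell_2$ *encode* the counter values $k_1,k_2$ if
$$\ell_i=\ell_0+2k_i-1\qquad(i=1,2).$$
Then $\ell_i<\ell_0$ if $k_i=0$, and $\ell_i>\ell_0$ otherwise. As long as all working groups are regular, we have the following facts.

- **(E1)** The initialization produces the levels $(1,0,0)$, which encode $(0,0)$.
- **(E2)** `Update(d1,d2)`, preceded by at most one `Less`, adds $(d_1,d_2)$ to the encoded values. Each pair is advanced at least once, which absorbs the growth caused by `Less`.
- **(E3)** In a test, `Less` can be completed only on the correct branch. On the wrong branch it starts with $n_g\ge10^9n_h$ by Eq. (2), which Lem. 11 excludes.

**Proof of Lemma 9.** *Part 2.* A $0.45$-fair shield of price below $1/2$ is obedient. Until the final phase of a challenge, $\rho_o=1/2$ at every audit, so all working rates lie in $[0.05,0.95]$.

In every loop, some working group receives only acceptances or only rejections, four per iteration. Infinitely many iterations would drive its rate to $1$ or $0$. By induction on the nesting depth, every loop of the main run or of a challenge therefore terminates.

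Consider an assertion `high(g)` on the main run. Its challenge is feasible. There, $\rho_g$ stays constant, the loops terminate, and $\rho_o$ tends to $1$. Fairness forces $\rho_g\ge0.55$. Symmetrically, $\rho_g\le0.45$ at each `low(g)`. Hence all working groups are regular on the main run.

By (E1)–(E3), the main run follows a run of $\mathcal M$ and completes each non-halting instruction in finite time. It never reaches halt, since that would drive $\rho_{P_0}$ to $1$. Simulating the main run with the shield as an oracle therefore computes an infinite run of $\mathcal M$.

*Part 1.* Fix an infinite run of $\mathcal M$, and consider the obedient shield that picks the branches of this run. It exits a loop with `down(g)` as soon as $\rho_g\le0.4$, and a loop with `up(g)` as soon as $\rho_g\ge0.6$. In a `Sweep`, $g$ here means the group being swept. Every working group has size at least $10^4$ once the `even` commands are over, so one command changes its rate by less than $0.01$.

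A sweep of $g$ that starts with $\rho_g\in[0.5,0.62]$ thus terminates, keeps $\rho_g$ in $[0.39,0.62]$, and ends with $\rho_g\in[0.6,0.61]$. In particular, $g$ is regular during it.

We show by induction that each instruction starts with the correct counters encoded and all working rates in $[0.5,0.61]$. This holds after the initialization, by (E1). Apart from its own sweeps, the rate of a group $h$ changes on the main run only in `Less(g,h)`. The shield takes the correct branch, so Eq. (2) gives $n_h\ge10^9n_g$ there. By the first claim of Lem. 11, $\rho_h$ rises by at most $400\,n_g/n_h<0.01$. The following `Update` then sweeps every working group. All groups stay regular, and (E2) completes the induction.

On the main run, all rates therefore lie in $[0.39,0.62]$. In a challenge of `high(g)`, they stay in this interval until every working rate is at least $0.6$. Afterwards $\rho_o\in[0.5,1]$, so the bias is at most $0.4$. In a challenge of `low(g)`, every working rate is brought into $[0.39,0.4]$, and afterwards $\rho_o\in[0,0.5]$. The shield is thus $0.4$-fair and has price $0$. ∎

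**Proof of Theorem 8.** Two-counter machines simulate Turing machines, and it is undecidable whether a deterministic one halts from zero counters (Minsky 1967). By Lem. 9, a non-halting machine gives $\mathrm{OPT}(0.4)=0$, and a halting one gives $\mathrm{OPT}(0.45)\ge1/2$. This proves part 1.

There is an infinite, decidable, prefix-closed set of binary strings with no computable infinite path (Kleene 1952). Let $\mathcal M$ guess bits one at a time, test membership deterministically after each guess, and halt when the guessed string leaves this set. By König's lemma, $\mathcal M$ has an infinite run, but it has no computable one. Lem. 9 gives part 2.

For the last statement, append to each period $4(q-1)$ further members of the same group, with cost $1$ and half of them recommended for acceptance. Under an obedient shield, this divides $\rho_g-1/2$ by $q$ for every group at every audit. It therefore divides the bias by $q$. ∎

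**Proof of Proposition 10.** Use groups $a$ and $b$, and let `choice` and `coin` present members of $a$. Start with `even(a)` and `even(b)`. Each group stores one counter of a deterministic machine, as a quarter of its acceptances minus rejections. The counter of $g$ thus has the sign of $\rho_g-1/2$. Let $h$ denote the other group.

An increment is `up(g)`, and a test is a `choice` between two branches. The zero branch executes a `coin`, and on tails runs `down(h)` forever. The nonzero branch executes `down(g)` and a `coin`, and on tails runs `up(h)` forever. Halt alternates `up(a)` and `down(b)` forever.

With correct choices and before halting, both rates lie in $[1/2,1]$, except in the challenge of a zero branch, where $\rho_g=1/2$. The bias is at most $1/2$ in either case. After the first wrong choice, the challenge drives the bias to a limit above $1/2$. Halting drives it to $1$. A $1/2$-fair obedient shield therefore exists exactly when the machine does not halt. All other shields have price at least $1/2$, so the claim follows. ∎
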